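# Strong Convergence of the Projection Method for Affine Variational Inequalities and Sets of Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\ne0$ be a bounded linear operator on a real Hilbert space, and let $s>0$ be such that $W=I-sA$ is nonexpansive. We determine when the projection method $u_{n+1}=P_C(u_n-s(Au_n-b))$ converges strongly for every closed convex $C$ and every $b$ for which the variational inequality is solvable. This happens if and only if the powers of $W$ converge strongly, and the part of the essential spectrum of $W$ on the unit circle omits $1$ and carries no probability measure whose Fourier coefficients tend to zero. The criterion is unchanged when an equilibrium resolvent and an averaged mapping are inserted in each step, provided the composite has a fixed point. As applications, every operator with nonclosed range admits a constraint for which the projected Landweber iteration does not converge strongly, and for a family of strongly positive operators with Cantor spectra, convergence on all constraint sets holds exactly at Pisot parameters.

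## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The variational inequality for a mapping $B$ asks for $u\in C$ with

$$\langle Bu,v-u\rangle\ge0,\qquad \forall v\in C. \tag{1.1}$$

Its solution set $\mathrm{VI}(C,B)$ is the fixed point set of $P_C(I-sB)$ for any $s>0$. This leads to the projection method

$$u_{n+1}=P_C(u_n-sBu_n),\qquad u_0\in C. \tag{1.2}$$

Noor's double projection method [2] performs two such steps in each iteration.

He, Liu, and Fan [1] combined (1.1) with an equilibrium problem and a fixed point problem. Their scheme is

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nD\big)SP_C(I-s_nB)T_{r_n}x_n, \tag{1.3}$$

where $f$ is a contraction, $D$ is strongly positive, $S$ is nonexpansive, and $T_r$ is the resolvent of a bifunction. In [1, (2.19) and Remark 3.2] they single out the mapping

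$$T=SP_C(I-sB)T_r \tag{1.4}$$

on which the scheme is built. Their step sizes range over a closed interval on which the forward step $I-sB$ is nonexpansive, though not necessarily a strict contraction. This suggests a question: *for which operators and step sizes can the viscosity and averaging terms in (1.3) be dropped, so that the plain iterates converge strongly whatever the constraint?*

Some sufficient conditions and some counterexamples are known. Strong convergence holds if $I-sB$ is a strict contraction, and Baillon, Bruck, and Reich [3] proved it for odd averaged mappings. Genel and Lindenstrauss [4] showed that averagedness alone is not enough. Hundal [5] constructed alternating projections that converge only weakly; see also [6] and the recent examples of Bauschke and Tung [7, 8]. Xu [9] used Hundal's example to show that gradient projection need not converge strongly. In these counterexamples the operator is chosen as part of the construction.

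For linear iterations there is a spectral theory. By the Arendt–Batty–Lyubich–Vũ theorem (see [10]), the powers of a Hilbert space contraction tend strongly to zero if its spectrum on the unit circle is countable and contains no eigenvalue. Measures whose Fourier coefficients tend to zero are known to describe the *weak* stability of unitary operators [11].

In this paper we answer the question for all affine mappings $Bx=Ax-b$ with $A\neq0$ bounded and $I-sA$ nonexpansive, taking $S$ averaged. Convergence without constraints is not sufficient. There are exactly two further obstructions, both in the essential spectrum of $I-sA$ on the unit circle. That set must omit $1$, and it must be a *set of extended uniqueness* in the sense of trigonometric series. The first obstruction extends Hundal's phenomenon to every nonzero, non-Fredholm $A$ in this class. The second appears to be new. It occurs even for strongly positive $A$ and symmetric $C$, and it can distinguish between Cantor sets by the arithmetic of their dissection ratios.

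## 2. Preliminaries

We consider bifunctions $F:C\times C\to\mathbb R$ with the usual properties:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Write $\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. For $r>0$ and $x\in H$ there is a unique $T_rx\in C$ such that $rF(T_rx,y)+\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive and $\mathrm{Fix}(T_r)=\mathrm{EP}(F)$ [12]. If $F=0$, then $T_r=P_C$.

A mapping $S$ is *averaged* if, for some $\kappa>0$ and all $x,y$ in its domain,

$$\|Sx-Sy\|^2+\kappa\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2. \tag{2.1}$$

Both $P_C$ and $T_r$ satisfy (2.1) with $\kappa=1$.

From now on $A$ is bounded and linear, $Bx=Ax-b$, and $W=I-sA$ satisfies $\|W\|\le1$. We call $T$ *admissible* if it has a fixed point and has the form (1.4) for some $C$, $b$, $r>0$, some $F$ satisfying (A1)–(A4), and some averaged $S:C\to H$. With $F=0$ and $S$ the inclusion, the orbits of $T$ in $C$ are the sequences (1.2).

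Let $\mathbb T$ be the unit circle. Define $K(W)$ as the set of $\zeta\in\mathbb T$ for which there are unit vectors $z_l\rightharpoonup0$ in the complexification of $H$ with $Wz_l-\zeta z_l\to0$. For unit vectors, $\|W^*z-\bar\zeta z\|^2\le2\|Wz-\zeta z\|$, and the same holds with $W$ and $W^*$ interchanged. Hence Weyl's criterion identifies $K(W)$ with the part of the essential spectrum on $\mathbb T$. It is compact and invariant under conjugation. Moreover, $1\notin K(W)$ if and only if $A$ has closed range and finite-dimensional kernel.

A finite measure $\sigma$ on $\mathbb T$ is a *Rajchman measure* if $\int z^k\,d\sigma\to0$ as $|k|\to\infty$. A compact set is a *set of extended uniqueness*, or $U_0$*-set*, if it carries no Rajchman probability measure. Countable compact sets are $U_0$-sets, and sets of positive Lebesgue measure are not; see [13]. We call a measure *symmetric* if it is invariant under conjugation. Its Fourier coefficients are then real and even.

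**Lemma 2.1.** *If $T$ is admissible, there is $M>0$ such that*

$$\|Tx-Ty-W(x-y)\|^2\le M\big(\|x-y\|^2-\|Tx-Ty\|^2\big),\qquad \forall x,y\in H. \tag{2.2}$$

*If $\mathrm{Fix}(S)\cap\mathrm{EP}(F)\cap\mathrm{VI}(C,B)$ is nonempty, it equals $\mathrm{Fix}(T)$.*

*Proof.* Let $\Delta_0=x-y$. Let $\Delta_1,\dots,\Delta_4$ be the differences after applying $T_r$, $I-sB$, $P_C$, and $S$ in turn, so that $\Delta_2=W\Delta_1$. Taking $\kappa\le1$ in (2.1), we get

$$\kappa\big(\|\Delta_1-\Delta_0\|^2+\|\Delta_3-\Delta_2\|^2+\|\Delta_4-\Delta_3\|^2\big)\le\|\Delta_0\|^2-\|\Delta_4\|^2 .$$

Since $\Delta_4-W\Delta_0=(\Delta_4-\Delta_3)+(\Delta_3-\Delta_2)+W(\Delta_1-\Delta_0)$, (2.2) holds with $M=3/\kappa$.

Every common solution is fixed by $T$. If $y$ is a common solution and $Tx=x$, then $\Delta_1=\Delta_0$ and $\Delta_3=\Delta_4=\Delta_0$. Thus $T_rx=x$, $P_C(I-sB)x=x$, and $Sx=x$. $\square$

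The next lemma is a variant of Wiener's argument for Fourier series with nonnegative coefficients.

**Lemma 2.2.** *Let $\sigma$ be a finite positive symmetric measure on $\mathbb T$, and put $\gamma(k)=\int z^k\,d\sigma$. If $1\notin\operatorname{supp}\sigma$ and $\liminf_{k\to\infty}\gamma(k)\ge0$, then $\sigma$ is a Rajchman measure.*

*Proof.* There is $q<1$ with $|1+z|\le2q$ on the support of $\sigma$. Hence

$$4^{-N}\sum_{j=0}^{2N}\binom{2N}{j}\gamma(k+j)=\int z^k\Big(\frac{1+z}{2}\Big)^{2N}d\sigma\le q^{2N}\sigma(\mathbb T).$$

The middle weight is at least $1/(2N+1)$, and every other term has nonnegative lower limit as $k\to\infty$. Therefore $\limsup_k\gamma(k)\le(2N+1)q^{2N}\sigma(\mathbb T)$. Let $N\to\infty$. $\square$

**Lemma 2.3.** *Let $\sigma$ be a symmetric probability measure on $K(W)$ with coefficients $\gamma(k)$. Given a finite set $E\subset H$, an integer $N$, and $\varepsilon>0$, there is $h\in H$ such that*

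$$|\langle W^ih,W^jh\rangle-\gamma(i-j)|<\varepsilon,\qquad|\langle W^ih,y\rangle|<\varepsilon\qquad(0\le i,j\le N,\ y\in E).$$

*Proof.* Choose finitely many $\zeta_\nu\in K(W)$ and convex weights $\pi_\nu$ with $|\gamma(k)-\sum_\nu\pi_\nu\operatorname{Re}\zeta_\nu^k|<\varepsilon/2$ for $|k|\le N$. Let $h_{\nu,l}$ and $h'_{\nu,l}$ be the real and imaginary parts of weakly null unit approximate eigenvectors for $\zeta_\nu$. As $l\to\infty$,

$$\langle W^ih_{\nu,l},W^jh_{\nu,l}\rangle+\langle W^ih'_{\nu,l},W^jh'_{\nu,l}\rangle\to\operatorname{Re}\zeta_\nu^{\,i-j}.$$

Passing to subsequences, assume that both summands converge for $i,j\le N$. Put

$$h=\sum_\nu\sqrt{\pi_\nu}\,(h_{\nu,l_\nu}+h'_{\nu,l'_\nu}),$$

choosing the finitely many indices one after another, each sufficiently large. All the sequences are weakly null, so the mixed inner products and those with $E$ can be made as small as required. $\square$

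## 3. Main Results

We first characterize compactness of orbits. The convergence criterion will follow.

**Theorem 3.1.** *Let $A\ne0$ be bounded and linear, let $s>0$, and suppose that $W=I-sA$ satisfies $\|W\|\le1$. The following are equivalent.*

(a) *Every orbit of every admissible mapping is relatively compact.*

(b) *For every bounded closed convex set $C\ni0$, every orbit of $P_CW$ in $C$ is relatively compact.*

(c) *Every orbit of $W$ is relatively compact, $1\notin K(W)$, and $K(W)$ is a $U_0$-set.*

*In that case, for each admissible $T$, each $p\in\mathrm{Fix}(T)$, and each $x\in H$, there is $a\in H$ such that $\|W^na\|=\|a\|$ for all $n$ and*

$$T^nx-p-W^na\to0. \tag{3.1}$$

*Proof.* Clearly (a) implies (b). Steps 1–3 derive (3.1), and hence (a), from (c). Steps 4 and 5 show that (b) implies (c).

Assume (c), and put $v_n=T^nx-p$. The sequence $\|v_n\|$ is nonincreasing, so (2.2) gives

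$$v_{n+1}-Wv_n\to0. \tag{3.2}$$

Like Bruck [14], we also use that $\|v_{n+k}-v_n\|$ is nonincreasing in $n$ for each $k$.

*Step 1. There is $a$ with $\|W^na\|=\|a\|$ for all $n$ and $v_n-W^na\rightharpoonup0$.*

By (3.2), $\|v_n\|^2-\|Wv_n\|^2\to0$. Since $I-W^*W$ is positive, $(I-W^*W)v_n\to0$, and hence $v_{n-1}-W^*v_n\to0$.

Let $\Omega$ be the set of weak subsequential limits of $\{v_n\}$. If $v_{n_i}\rightharpoonup y$, then

$$v_{n_i+1}\rightharpoonup Wy,\qquad v_{n_i-1}\rightharpoonup W^*y,\qquad W^*Wy=WW^*y=y.$$

Thus $W$ restricts to a surjective isometry $U$ of $H_0=\overline{\operatorname{span}}\,\Omega$, and $U\Omega=\Omega$.

Expand $\|v_{n+1}-v_{n_i+1}\|^2\le\|v_n-v_{n_i}\|^2$ and let $i\to\infty$. This yields

$$\|v_{n+1}\|^2-2\langle v_{n+1},Uy\rangle\le\|v_n\|^2-2\langle v_n,y\rangle,\qquad y\in\Omega .$$

Replacing $y$ by $U^ny$, we see that $\langle v_n,U^ny\rangle$ converges for $y\in\Omega$, and hence for all $y\in H_0$. The limit equals $\langle a,y\rangle$ for some $a\in H_0$.

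Put $w_n=v_n-U^na$. Then $\langle w_n,U^ny\rangle\to0$, uniformly for $y$ in compact subsets of $H_0$. For fixed $y\in H_0$, the set $\{U^{-n}y\}$ is isometric to $\{U^ny\}$ and so is relatively compact. Therefore

$$\langle w_n,y\rangle=\langle w_n,U^n(U^{-n}y)\rangle\to0.$$

For $y\perp H_0$ the same conclusion follows from $\Omega\subset H_0$. Hence $w_n\rightharpoonup0$.

*Step 2. The limits $\gamma(k)=\lim_n\langle w_n,w_{n+k}\rangle$ exist, and $\liminf_{k\to\infty}\gamma(k)\ge0$.*

Since $\{U^ma\}$ is relatively compact,

$$\varepsilon_n:=\sup_{l\ge n,\ m\ge0}|\langle w_l,U^ma\rangle|\to0.$$

It follows that $\|w_n\|$ has a limit $R$, and that for all $k\ge 0$,

$$\Big|\,\|v_{n+k}-v_n\|^2-\|U^ka-a\|^2-\|w_{n+k}-w_n\|^2\Big|\le8\varepsilon_n .$$

The first term is nonincreasing in $n$. Consequently $\gamma(k)$ exists, and

$$\|w_{n+k}-w_n\|^2\ge2R^2-2\gamma(k)-8\varepsilon_n .$$

As $k\to\infty$, the left side tends to $R^2+\|w_n\|^2$. Thus $2\liminf_k\gamma(k)\ge R^2-\|w_n\|^2-8\varepsilon_n$. Now let $n\to\infty$.

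*Step 3. We have $R=0$.*

The even extension of $\gamma$ is positive definite. By Herglotz's theorem, $\gamma(k)=\int z^kd\sigma$ for a positive symmetric measure $\sigma$ of mass $R^2$. Since $w_{n+1}-Ww_n\to0$, every complex polynomial $Q$ satisfies

$$\lim_n\|Q(W)w_n\|^2=\int|Q|^2\,d\sigma. \tag{3.3}$$

Let $\zeta\in\operatorname{supp}\sigma$. There are polynomials $Q_l$ with

$$\int|Q_l|^2d\sigma=1,\qquad\int|z-\zeta|^2|Q_l|^2d\sigma\to0.$$

To obtain them, approximate normalized indicators of small arcs about $\zeta$ in $L^2(\sigma)$ by trigonometric polynomials, and multiply by powers of $z$.

By (3.3) and $w_n\rightharpoonup0$, we can choose $z_l=Q_l(W)w_{n_l}$ so that $\|z_l\|\to1$, $(W-\zeta)z_l\to0$, and $|\langle z_l,z_j\rangle|<1/l$ for $j<l$. Then $z_l\rightharpoonup0$, so $\zeta\in K(W)$.

Thus $\operatorname{supp}\sigma\subset K(W)$, and in particular $1\notin\operatorname{supp}\sigma$. Step 2 and Lemma 2.2 show that $\sigma$ is a Rajchman measure. As $K(W)$ is a $U_0$-set, $\sigma=0$. Hence $R=0$, which proves (3.1).

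Conversely, (b) applied to the unit ball shows that the orbits of $W$ are relatively compact. It remains to obtain the two conditions on $K(W)$.

*Step 4. If $K(W)$ is not a $U_0$-set, then (b) fails for some $C$ with $C=-C$.*

After symmetrizing, $K(W)$ carries a symmetric Rajchman probability measure, with coefficients $\gamma(j)$. If $|\gamma(j)|=1$ for some $j\neq0$, then $\gamma(2jl)=1$ for all $l$, which is impossible. So there is $g\in(0,1)$ with $|\gamma(j)|\le g$ for all $j\ne0$. For $k\ge1$ put $\kappa_k=2^{-k}/6$, and choose increasing positive integers $J_k$ such that

$$|\gamma(j)|\le g\kappa_k\qquad(|j|\ge J_k).$$

Let $\{e_k\}$ be the standard basis of $\ell^2$, and consider the consecutive spiral arcs

$$Y_k(t)=R_k\exp(-2^{-k}t)(\cos t\,e_k+\sin t\,e_{k+1}),\qquad0\le t\le\pi/2,$$

where $R_1=1$ and $R_{k+1}=R_k\exp(-2^{-k}\pi/2)$. On these arcs $e^{-\pi/2}\le\|Y_k\|\le1$, and

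$$-\frac{\langle Y_k,Y_k'\rangle}{\|Y_k'\|}=\frac{2^{-k}\|Y_k\|}{\sqrt{1+4^{-k}}}>\kappa_k .$$

Divide the $k$th arc into $N_k\ge J_{k+1}$ equal parameter steps, which we call steps of level $k$. List all division points in order as $y_0,y_1,\dots$, and put $d_n=y_n-y_{n+1}$. For $N_k$ large enough, every step $n$ of level $k$ satisfies

$$\rho_n:=\langle y_{n+1},d_n\rangle\ge\kappa_k\|d_n\|,\qquad\|d_n\|\le\frac{(1-g)\kappa_{k+1}}{2J_{k+1}}. \tag{3.4}$$

We claim that

$$|\gamma(m-n-1)\langle y_m,d_n\rangle|\le\frac{1+g}{2}\rho_n,\qquad m\ne n+1. \tag{3.5}$$

Let step $n$ have level $k$. If $|m-n-1|\ge J_k$, the left side is at most $g\kappa_k\|d_n\|\le g\rho_n$. Otherwise fewer than $J_k$ steps separate $y_m$ from $y_{n+1}$, all of level at least $k-1$. Then (3.4) gives $\|y_m-y_{n+1}\|\le(1-g)\kappa_k/2$. So the left side is at most $g\rho_n+(1-g)\kappa_k\|d_n\|/2$, and (3.5) follows.

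We now transfer this sequence to $H$. Put $L_k=N_1+\dots+N_k$ and $\varepsilon_k=(1-g)\kappa_k/8$. By Lemma 2.3, choose $h_1,h_2,\ldots$ inductively so that

$$|\langle W^ih_k,W^jh_l\rangle-\delta_{kl}\gamma(i-j)|\le\varepsilon_{\max\{k,l\}}\qquad(0\le i\le L_k,\ 0\le j\le L_l). \tag{3.6}$$

Define $V$ linearly on finitely supported sequences by $Ve_k=h_k$, and set

$$x_m=W^mVy_m,\qquad\xi_n=Wx_n-x_{n+1}=W^{n+1}Vd_n .$$

The $k$th coordinate of $y_m$ vanishes for $m>L_k$, and that of $d_n$ vanishes for $n+1>L_k$. Each of these vectors has at most two nonzero coordinates. For a step $n$ of level $k$ and any $m$, (3.6) therefore gives

$$|\langle x_m,\xi_n\rangle-\gamma(m-n-1)\langle y_m,d_n\rangle|\le2\varepsilon_k\|d_n\|\le\frac{1-g}{4}\rho_n .$$

Together with (3.5), this implies

$$|\langle x_m,\xi_n\rangle|\le\frac{3+g}{4}\rho_n\le\langle x_{n+1},\xi_n\rangle,\qquad m\ne n+1.$$

Let $C$ be the closed convex hull of $\{\pm x_m:m\ge0\}$, which is bounded by (3.6). Then $\langle x-x_{n+1},\xi_n\rangle\le0$ for all $x\in C$. This means that $x_{n+1}=P_CWx_n$.

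Finally, by (3.6), the vectors $x_{L_{k-1}}=R_kW^{L_{k-1}}h_k$ tend weakly to zero, while their norms stay away from zero. So this orbit is not relatively compact.

*Step 5. If $1\in K(W)$, then (b) fails.*

Since $W\ne I$, there is a unit vector $f$ with $\omega:=\langle Wf,f\rangle\in[-1,1)$. We lift a curve slightly in the direction of $f$, in the spirit of Hundal [5]. The use of a rapidly decreasing height to make a curve a convex gradient line is related to [15].

Take a smooth $\beta\ge0$ of unit $L^2$ norm, supported in $[0,1]$, symmetric about $1/2$, and nonincreasing on $[1/2,1]$. For $u\ge0$ put $G(u)=\int\beta(t)\beta(t-u)\,dt$. The superlevel sets of $\beta$ are concentric intervals, so $G$ is nonincreasing. Also $0\le G(u)<1$ for $u>0$. In $L^2(0,\infty)$ define

$$Y(\tau)=\varrho(\tau)\beta(\cdot-\tau),\qquad\varrho(\tau)=1+e^{-\tau},\qquad\tau\ge0 .$$

There is $M\ge1$ such that $M^{-1}\le\|Y'\|^2\le M$, $\|Y''\|\le M$, and

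$$\left|\frac{\langle Y'(\tau),Y'(t)\rangle}{\|Y'(\tau)\|^2}-1\right|\le M|t-\tau|. \tag{3.7}$$

For $u>0$, direct calculation gives

$$\begin{aligned}\langle Y'(\tau),Y(\tau+u)-Y(\tau)\rangle&=-\varrho(\tau)\varrho(\tau+u)G'(u)+e^{-\tau}\big(\varrho(\tau)-\varrho(\tau+u)G(u)\big)\\&\ge e^{-\tau}(1-G(u)).\end{aligned} \tag{3.8}$$

Choose $\Lambda\ge\max\{2M,\ M/(1-G(1/(2M)))\}$, and put $\eta(\tau)=\int_\tau^\infty\exp(-\Lambda e^t)\,dt$. We claim that for all $\tau,\tau'\ge0$,

$$\frac{\langle Y'(\tau),Y(\tau')-Y(\tau)\rangle}{\|Y'(\tau)\|^2}\ge\int_\tau^{\tau'}\exp\big(-\Lambda(e^t-e^\tau)\big)dt=\frac{\eta(\tau')-\eta(\tau)}{\eta'(\tau)}. \tag{3.9}$$

There are three cases.

- If $\tau'<\tau$, integrate (3.7) and use $1+M(\tau-t)\le\exp(\Lambda(e^\tau-e^t))$ for $0\le t\le\tau$.
- If $0\le\tau'-\tau\le1/(2M)$, integrate (3.7) and use $1-Mv\ge e^{-2Mv}$ for $0\le v\le1/(2M)$.
- If $\tau'-\tau\ge1/(2M)$, the integral is at most $e^{-\tau}/\Lambda$, and (3.8) applies.

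Next define $\tau_0=0$ and $\tau_{n+1}=\tau_n+\delta_n$, where $\delta_n>0$ solves

$$\delta_n=\frac{t_n|\eta'(\tau_{n+1})|}{\|Y'(\tau_{n+1})\|^2},\qquad t_n=\eta(\tau_{n+1})-\omega\eta(\tau_n). \tag{3.10}$$

The right side of the first equation is a bounded continuous function of $\delta_n$, positive at $0$. So a solution exists, and then $t_n>0$. If $\tau_n$ had a finite limit, the two sides would tend to zero and to a positive number, respectively. Hence $\tau_n\to\infty$. Since $|\eta'|$ decreases,

$$\sum_n\delta_n^2\le2M\eta(0)\sum_n\delta_n|\eta'(\tau_{n+1})|\le2M\eta(0)^2 .$$

Because $1\in K(W)$, the orthogonal complement of any finite-dimensional subspace contains unit vectors $h$ with $\|Wh-h\|$ arbitrarily small. We can thus choose an orthonormal family $\{h_{k,j}\}$, orthogonal to $f$ and $Wf$, for which each sum $\sum_j\|(W-I)h_{k,j}\|^2$ is as small as we prescribe.

Map an orthonormal basis of $L^2(k,k+1)$ onto $\{h_{k,j}\}_j$ for each $k\ge0$. This defines a linear isometry $V:L^2(0,\infty)\to H$. Each interval $(k,k+1)$ meets the supports of only finitely many $Y(\tau_n)$, so we may arrange that

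$$\sum_n\|(W-I)VY(\tau_n)\|<\infty .$$

Put $X(\tau)=VY(\tau)+\eta(\tau)f$, and let $C$ be the closed convex hull of this curve. It is bounded, and it contains $0$ because $X(\tau)\rightharpoonup0$. By (3.9), the vector

$$\nu(\tau)=\frac{\eta'(\tau)}{\|Y'(\tau)\|^2}VY'(\tau)-f$$

is an outer normal to $C$ at $X(\tau)$. The vector $Wf-\omega f$ is orthogonal to $C$. Therefore

$$Z_n=X(\tau_{n+1})+t_n\nu(\tau_{n+1})+\eta(\tau_n)(Wf-\omega f)$$

satisfies $P_CZ_n=X(\tau_{n+1})$. By (3.10),

$$WX(\tau_n)-Z_n=(W-I)VY(\tau_n)+V\big(Y(\tau_n)-Y(\tau_{n+1})+\delta_nY'(\tau_{n+1})\big).$$

The last term has norm at most $M\delta_n^2/2$. Consequently,

$$\sum_n\|P_CWX(\tau_n)-X(\tau_{n+1})\|<\infty .$$

Choose $N$ so that the tail of this series from $N$ is less than $1/2$. By nonexpansiveness, the orbit of $P_CW$ with $x_N=X(\tau_N)$ satisfies $\|x_n-X(\tau_n)\|<1/2$ for all $n\ge N$. However, $\|X(\tau)-X(\tau')\|\ge\sqrt2$ whenever $|\tau-\tau'|\ge1$. So the orbit contains an infinite $(\sqrt2-1)$-separated set and is not relatively compact. $\square$

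**Theorem 3.2.** *Let $A\neq0$, $s$, and $W$ be as in Theorem 3.1, and fix an integer $\ell\ge1$. The following are equivalent.*

(a) *For every admissible $T$ and every $x\in H$, the sequence $\{T^{\ell n}x\}$ converges strongly.*

(b) *For all $C$ and $b$ with $\mathrm{VI}(C,B)\ne\emptyset$, and every sequence (1.2), the subsequence $\{u_{\ell n}\}$ converges strongly.*

(c) *The powers $W^{\ell n}$ converge strongly, $1\notin K(W)$, and $K(W)$ is a $U_0$-set.*

*For $\ell=1$, the limit in (a) is a fixed point of $T$. It belongs to $\mathrm{Fix}(S)\cap\mathrm{EP}(F)\cap\mathrm{VI}(C,B)$ whenever that set is nonempty.*

*Proof.* Statement (b) is a special case of (a).

Assume (b), and take $b=0$ and a bounded $C\ni0$. By continuity, each subsequence $\{u_{\ell n+j}\}_n$ converges, so the orbit is relatively compact. Theorem 3.1 gives the conditions on $K(W)$. Taking $C$ to be the unit ball shows that $W^{\ell n}$ converges strongly.

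Under (c), the orbits of $W$ are relatively compact, and (a) follows from (3.1). The last assertions follow from continuity and Lemma 2.1. $\square$

**Remark 3.3.** The case $\ell=2$ is the double projection method. The two conditions on $K(W)$ do not depend on $\ell$, so repeating the projection step removes neither obstruction.

**Remark 3.4.** The criterion concerns all constraint sets at once, and a particular $C$ may behave better. The theorems do not cover nonaffine $B$, the case $\|I-sA\|>1$, or a nonexpansive $S$ that is not averaged.

## 4. Applications

We first consider steps for which the forward step is averaged.

**Theorem 4.1.** *Let $A\neq0$ be bounded and linear with $\langle Ax,x\rangle\ge\alpha\|Ax\|^2$ for some $\alpha>0$ and all $x$. Let $0<s<2\alpha$. Then (1.2) converges strongly for all $C$, $b$, and $u_0$ with $\mathrm{VI}(C,B)\neq\emptyset$ if and only if $A$ has closed range and finite-dimensional kernel.*

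*In particular, let $L$ be a bounded linear operator from $H$ to a Hilbert space, with nonclosed range, and let $0<s<2/\|L\|^2$. There are a bounded closed convex set $C\ni0$ and a point $u_0\in C$ for which the projected Landweber iteration*

$$u_{n+1}=P_C(u_n-sL^*Lu_n) \tag{4.1}$$

*does not converge strongly.*

*Proof.* The operator $W$ is linear and averaged, so its powers converge strongly [3]. Applying (2.1) to approximate eigenvectors gives $K(W)\subset\{1\}$. Now use Theorem 3.2 with $\ell=1$.

For (4.1), take $A=L^*L$ and $\alpha=\|L\|^{-2}$. The range of $A$ is not closed, so $1\in K(W)$ and Step 5 applies. $\square$

Weak convergence of the projected Landweber method is classical [16]. Theorem 4.1 shows that strong convergence can fail for every such $L$, with exact data, even when $L$ is injective and the solution is unique.

We next consider strongly positive operators, that is, those with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$. Self-adjointness is not assumed. For these operators (1.1) has a unique solution for all $C$ and $b$.

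**Theorem 4.2.** *Let $A$ be strongly positive. Suppose that $\|W\|\le1$ and $W^n\to0$ strongly. Then (1.2) always converges weakly to the solution of (1.1). It converges strongly for all $C$, $b$, and $u_0$ if and only if the part of the spectrum of $W$ on $\mathbb T$ is a $U_0$-set. Otherwise strong convergence fails for $b=0$ and some bounded set $C=-C$.*

*Proof.* Step 1 uses only the relative compactness of the orbits of $W$. Here it gives $a=0$, which proves weak convergence.

Every spectral point on $\mathbb T$ is an approximate eigenvalue. Since $W$ has no eigenvalue on $\mathbb T$, the corresponding unit approximate eigenvectors are weakly null. Hence $K(W)$ is the whole spectrum on $\mathbb T$. It omits $1$ because $A$ is invertible. Apply Theorem 3.2 and Step 4. $\square$

Recall that a *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disc. For $\theta>2$, put

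$$E_\theta=\Big\{-\exp\Big(2\pi i(\theta-1)\sum_{j\ge1}\epsilon_j\theta^{-j}\Big):\epsilon_j\in\{0,1\}\Big\}.$$

This is a rotated Cantor set of ratio $1/\theta$. It has measure zero, is invariant under conjugation, and omits $1$. By the theorems of Salem and Salem–Zygmund [17], it is a set of uniqueness, and hence a $U_0$-set, when $\theta$ is a Pisot number. For all other $\theta>2$, its natural probability measure is a Rajchman measure.

Choose a sequence $\{\zeta_j\}_{j\geq1}$ in $E_\theta$ all of whose tails are dense in $E_\theta$. On complex $\ell^2$, regarded as a real Hilbert space, define

$$(A_\theta z)_j=\big(1-(1-1/j)\zeta_j\big)z_j .$$

**Theorem 4.3.** *For every $\theta>2$, the operator $A_\theta$ is strongly positive, and the projection method for $Bx=A_\theta x-b$ with $s=1$ converges weakly to the unique solution of (1.1). It converges strongly for all $C$, $b$, and $u_0$ if and only if $\theta$ is a Pisot number.*

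*Proof.* Strong positivity follows from $\max_{E_\theta}\operatorname{Re}\zeta<1$. The operator $W=I-A_\theta$ is diagonal, with entries of modulus less than $1$. Thus $\|W\|\le1$ and $W^n\to0$ strongly. The spectrum of its complexification meets $\mathbb T$ exactly in $E_\theta$. The conclusion follows from Theorem 4.2. $\square$

For example, strong convergence holds on every constraint set when $\theta=3$ or $\theta=1+\sqrt2$. It fails on some bounded symmetric set when $\theta=5/2$. In all three cases the unconstrained iteration converges strongly.
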